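# No Dimension-Free Acceleration for Explicit Runge–Kutta Integrators of Kinetic Langevin Dynamics, Deterministic or Nondegenerately Randomized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bou-Rabee proved that the six Strang splittings of kinetic Langevin dynamics need order $\kappa$ steps to mix from a cold start on targets with condition number $\kappa$, and conjectured the same for every explicit, possibly randomized, discretization. We prove a dimension-uniform form of the conjecture for consistent explicit integrators of Runge–Kutta type with bounded scalar coefficients. The number of stages and the order are arbitrary. Deterministic integrators are covered at every tuning, including Nesterov's method with Gaussian gradient noise. Randomized integrators are covered at step sizes $O(\kappa^{-1/2})$ under a nondegeneracy condition, which we verify for the randomized midpoint method. For these integrators, any total variation mixing bound over the smooth strongly convex class that is logarithmic in the dimension and the initial distance has leading coefficient $\Omega(\kappa)$. The obstruction occurs at curvature $\gamma/h$, the ratio of friction to step size. When $\gamma h$ is small, some targets with curvature of this order have mixing time at least exponential in the dimension for a deterministic integrator, and at least polynomial for a randomized one. For deterministic integrators of order at least two, the lower bound holds already in dimension two.

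## 1. Introduction

### 1.1. Motivation

The kinetic Langevin diffusion

$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t \tag{1.1}$$

preserves the measure proportional to $e^{-U(x)-|v|^2/2}$. Let $\mathcal U_\kappa^d$ be the class of $U\in C^\infty(\mathbb R^d)$ with $\mathrm{Id}\preceq\nabla^2U\preceq\kappa\,\mathrm{Id}$. At friction of order one, and under mild growth conditions, relative entropy along (1.1) decays at a rate independent of $\kappa$ and $d$ [13]. Explicit integrators allow steps of size $\kappa^{-1/2}$. One might therefore expect them to reach their own invariant laws in about $\sqrt\kappa$ steps, with the dimension entering only through a logarithm. Contraction arguments give bounds of this form, but with $\kappa$ in place of $\sqrt\kappa$ [11, 16].

Bou-Rabee [3] showed that order $\kappa$ is necessary for the Strang splittings. Without noise these schemes are Polyak's heavy-ball method, which has attracting cycles [10]. His argument leaves three natural remedies open: raising the order of the integrator, evaluating the force at Nesterov's look-ahead point, and randomizing the evaluation time. In [3, Section 7] he conjectures that no explicit discretization with fixed parameters reaches the scale $o(\kappa)$. He notes that a formal statement needs a class of admissible discretizations, and he singles out internal randomization as open.

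**Question 1.1.** Can higher order, a look-ahead gradient, or random evaluation times give a cold-start mixing time of order $o(\kappa)$, up to a logarithm of the dimension and the initial distance?

### 1.2. Contributions

We answer this question negatively for the integrators defined in Section 1.3. A tuning that is fast on Gaussian targets must have $\gamma h$ small and $1\ll\gamma/h\ll\kappa$. We show that the chain is then metastable on a target with curvature of order $\gamma/h$. There are three mechanisms.

1. **A deterministic integrator without numerical damping has an attracting cycle.** Small bumps placed at its quadrature nodes supply the energy that friction removes.

2. **A deterministic integrator with numerical damping has two phases.** Cycles need not exist, as Nesterov's method shows. However, the damping gives different modes different temperatures. Near a $2{:}1$ resonance, penalizing a suitable observable then *increases* its mean, which is impossible for a Gibbs measure. A convex mean-field penalty turns this response into bistability.

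3. **A randomized integrator reveals its random numbers to the target.** In high dimension, the norm of a query point concentrates around a nonconstant function of these numbers. A convex potential can use that norm to switch the stiffness of another coordinate at random. The switching sustains a large oscillation.

The last two mechanisms draw their energy from the thermal noise. They cannot be detected by studying the noise-free optimization method.

### 1.3. Setting and notation

Put $\nu=\gamma h$. An *explicit integrator with $q$ stages* draws a seed $\alpha$ uniformly from $[0,1]^m$ and maps $(x,v)$ to $(x^+,v^+)$ by

$$
\begin{aligned}
Y_i&=x+hc_iv-h^2\sum_{j<i}a_{ij}\nabla U(Y_j)+h\zeta_i,\qquad 1\le i\le q+1,\\
x^+&=Y_{q+1},\qquad v^+=(1-\nu g)v-h\sum_{j\le q}b_j\nabla U(Y_j)+\zeta_0 .
\end{aligned}\tag{1.2}
$$

Given $\alpha$, the vector $(\zeta_0,\dots,\zeta_{q+1})$ is centered Gaussian with covariance $\nu\Sigma\otimes\mathrm{Id}_d$. Different steps use independent seeds and noises. The scalars $c_i,a_{ij},b_j,g$ and the matrix $\Sigma$ are functions of $(\nu,\alpha)\in[0,\bar\nu)\times[0,1]^m$, where $0<\bar\nu\le\infty$. The integrator is *deterministic* if these functions do not depend on $\alpha$, and *randomized* otherwise.

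A *tuning* is a pair $h,\gamma>0$ with $\gamma h<\bar\nu$. We call $Y_1,\dots,Y_q$ the *queries*, and we write

$$\bar c=c_{q+1},\qquad \bar b=\sum_jb_j,\qquad \bar a=\sum_ja_{q+1,j}.$$

**Assumption 1 (Regularity and consistency).** All coefficients, including $\Sigma$, are continuous, and are Lipschitz in $\nu$ near $0$ uniformly in $\alpha$. The $c_i,a_{ij},b_j$ are bounded, and $|1-\nu g|\le1-c_0\min(\nu,1)$ for some $c_0>0$. At $\nu=0$,

$$\mathbb E\bar c=\mathbb E\bar b=\mathbb Eg=1,\qquad \mathbb E\Sigma_{00}=2 .$$

Deterministic examples include the Strang splittings, UBU [16], the left-endpoint exponential integrator, and Euler–Maruyama with $\bar\nu=1$. They also include every consistent explicit Runge–Kutta–Nyström method composed with an Ornstein–Uhlenbeck step. Nesterov's method with Gaussian gradient noise is the case $q=1$, $c_1=c_2=1-\nu g$, $a_{21}=b_1=1$, $\zeta_1=0$, $\zeta_2=\zeta_0$.

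The *numerical damping* of a deterministic integrator is

$$\eta=\Big(\bar a+\sum_jb_jc_j-1\Big)\Big|_{\nu=0}.$$

It equals $1$ for Nesterov's method and $-1$ for Euler–Maruyama. It vanishes if the frictionless method has order at least two, since then $\bar a=\sum_jb_jc_j=1/2$.

Call a query $j$ *active* if $(a_{q+1,j},b_j)$ is not identically zero at $\nu=0$. Consider two consecutive steps on $U(x)=\lambda x^2/2$ in dimension one. Start from a centered Gaussian state with covariance $\mathsf C\succeq0$, and multiply the noise covariance by $\sigma\ge0$. Given the seeds, each query is Gaussian, and its variance is a function of the two seeds.

**Assumption 2 (Nondegenerate randomization).** The coefficients are real analytic on a neighborhood of $(0,\bar\nu)\times[0,1]^m$. Whenever $\gamma h$ and $h^2\lambda$ are positive and sufficiently small and $(\mathsf C,\sigma)\ne0$, the variance of each active query of the second step is a nonconstant function of the seeds. So is its difference from the variance of any earlier query in the two steps.

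Lemma 5.1 verifies this for the randomized midpoint method [18], for the stratified integrator of [6] with partial velocity refreshment, and for OABAO with a random step size.

We write $Q$ for the transition kernel. Given an invariant law $\pi$, let $t_{\rm mix}(z)$ be the first $n$ with $\|\delta_zQ^n-\pi\|_{\rm TV}\le1/10$.

### 1.4. Main results

**Theorem 1.2 (Non-acceleration dichotomy).** *Fix an integrator satisfying Assumption 1. If it is randomized, suppose that Assumption 2 holds, fix $A>0$, and consider only tunings with $h\le A/\sqrt\kappa$. There are constants $C_\star,\kappa_0$ such that, for every $\kappa\ge\kappa_0$ and every tuning, at least one of the following holds.*

**(Q)** *There is $\lambda\in[1,\kappa]$ with the following property. For $U=\lambda|x|^2/2$ in any dimension, any probability measure $\pi$, and all sufficiently large $R$, some state $z$ with $|z|=R$ satisfies*

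$$\|\delta_zQ^n-\pi\|_{\rm TV}\ge\tfrac18\qquad\text{at }n=\lfloor(\kappa/C_\star)\log R\rfloor .$$

**(M)** *For every $d\ge d_\kappa$ there is $U\in\mathcal U_\kappa^d$ such that $Q$ has an invariant law, and for every invariant law $\pi$ some state $z$ satisfies*

$$W_2(\delta_z,\pi)\le C_\star\kappa\sqrt d,\qquad \|\delta_zQ^n-\pi\|_{\rm TV}\ge\tfrac38\quad\text{for }0\le n\le T_d. \tag{1.3}$$

*In the deterministic case, $d_\kappa=C_\star\kappa$ and $T_d=\exp(d/(C_\star\kappa))$. In the randomized case, $T_d=d^{c_\kappa}$, where $c_\kappa>0$ and $d_\kappa$ do not depend on the tuning.*

*If the integrator is deterministic and $\eta=0$, the potential in (M) can instead be taken in $\mathcal U_\kappa^2$, with $d$ in (1.3) a free scale parameter.*

**Corollary 1.3 (No dimension-free acceleration).** *In the setting of Theorem 1.2, fix $\kappa\ge\kappa_0$ and choose a tuning for each dimension $d$. Suppose that for every $d$ and every $U\in\mathcal U_\kappa^d$, the chain has an invariant law $\pi$ with finite second moment and*

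$$t_{\rm mix}(z)\le\tau\log\big(d+W_2(\delta_z,\pi)\big)+\tau'\qquad\text{for all }z, \tag{1.4}$$

*where $\tau,\tau'$ do not depend on $d$, $U$ or $z$. Then $\tau\ge\kappa/C_\star$. For a deterministic integrator with $\eta=0$, it suffices to assume these hypotheses for $d=2$.*

A total variation bound $C\kappa^a(d+W_2(\delta_z,\pi))^be^{-n/\tau_0}$ implies (1.4) with $\tau=b\tau_0$. It is therefore impossible with $\tau_0=o(\kappa)$. The last assertion of the corollary proves the conjecture of [3] in its original two-dimensional form for deterministic integrators with $\eta=0$. The order $\kappa$ is optimal for our class, because a tuning of OBABO satisfies (1.4) with $\tau=O(\kappa)$ [3, Theorem 5.1].

### 1.5. Related work

Ma et al. [14] asked for a sampling analogue of Nesterov acceleration. The lower bounds closest to ours are those of Bou-Rabee [3], for the Strang splittings and the left-endpoint exponential integrator, and of Sharma [17]. Sharma rules out accelerated Wasserstein bounds for samplers whose noise-free part is the heavy-ball method. He points out that higher-order Runge–Kutta and midpoint methods generally lack this structure. Chen, Chewi, Lu and Zhang [9] prove iteration lower bounds for midpoint methods from their discretization error. Our bounds concern convergence to the chain's own invariant law, so they apply however much bias is tolerated.

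Sublinear dependence on $\kappa$ is known when polynomial dependence on $d$ is allowed. Examples are $\kappa^{5/6}$ for a randomized midpoint variant [1], $\sqrt\kappa$ for a proximal bouncy particle sampler from a warm start [8], and $\sqrt\kappa$ for a Metropolis-adjusted scheme under Hessian regularity [4]. These results are consistent with ours.

Several tools below are borrowed. The roots-of-unity cycles are due to Goujaud, Taylor and Dieuleveut [10], and their conversion into metastability by dilation is from [3]. Section 4 uses the classical Fermi resonance and a Curie–Weiss type interaction. Lemma 5.3 adapts the weak-disorder expansion of Lyapunov exponents of Pastur and Figotin [15]. Attia and Koren [2] used time-varying curvature to prove transient instability of Nesterov's method.

### 1.6. Organization of the paper

Section 2 normalizes the problem and collects Gaussian estimates. Sections 3–5 construct the three kinds of metastable target. Section 6 proves the main results, and Section 7 discusses their scope.

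## 2. The integrator at curvature $\gamma/h$

Let $\Lambda=\gamma/h$. The substitution $x\mapsto\sqrt\Lambda\,x$ turns (1.2) into the same integrator for the potential $U(\cdot/\sqrt\Lambda)$, with step size and friction both equal to $\sqrt\nu$. Throughout Sections 2–5 we therefore take

$$\gamma=h\le h_0,\qquad \nu=h^2,$$

with $h_0$ small. Unless stated otherwise, the positive constants $c,C,K,h_0$ depend only on the integrator. In expansions, coefficients are evaluated at $\nu=0$.

On a mode of curvature $\lambda$, the noise-free step has matrix

$$M_\lambda=\begin{pmatrix}1-h^2\lambda\bar a+O(h^4)&h\bar c+O(h^3)\\-h\lambda\bar b+O(h^3)&1-h^2\big(g+\lambda\sum_jb_jc_j\big)+O(h^4)\end{pmatrix}. \tag{2.1}$$

Let $P_n$ be the product of these matrices over $n$ steps. Call $\lambda$ *stable* if $\mathbb E\|P_n\|^2\le Ce^{-ch^2n}$ for all $n$.

**Lemma 2.1.** *Let the integrator be deterministic, and let $\lambda=\omega^2$ range over a compact subset of $\{\lambda>0:1+\eta\lambda>0\}$. Then $M_\lambda$ has eigenvalues $e^{-\Gamma\pm i\phi}$, where*

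$$\Gamma=\tfrac12h^2(1+\eta\lambda)+O(h^4),\qquad \phi=h\omega+O(h^3).$$

*Uniformly in $n\ge0$,*

$$M_\lambda^n=e^{-\Gamma n}\left[\begin{pmatrix}\cos n\phi&\omega^{-1}\sin n\phi\\-\omega\sin n\phi&\cos n\phi\end{pmatrix}+O(h)\right]. \tag{2.2}$$

*In particular, $\lambda$ is stable. The stationary covariance is $(1+\eta\lambda)^{-1}\operatorname{diag}(\lambda^{-1},1)+O(h)$.*

*Proof.* By (2.1),

$$\det M_\lambda=1-h^2(1+\eta\lambda)+O(h^4),\qquad \det(\mathrm{Id}-M_\lambda)=h^2\lambda+O(h^4).$$

The discriminant $(2-\operatorname{tr}M_\lambda)^2-4\det(\mathrm{Id}-M_\lambda)$ is negative, so the eigenvalues are complex conjugates. The two determinants equal $e^{-2\Gamma}$ and $(1-e^{-\Gamma})^2+2e^{-\Gamma}(1-\cos\phi)$, which gives $\Gamma$ and $\phi$.

Write $M_\lambda=e^{-\Gamma}(\cos\phi\,\mathrm{Id}+\sin\phi\,J)$. Then $J^2=-\mathrm{Id}$, and (2.1) gives $J=\left(\begin{smallmatrix}0&1/\omega\\-\omega&0\end{smallmatrix}\right)+O(h)$. This proves (2.2).

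The one-step noise covariance is $\mathsf N=h^2(\operatorname{diag}(0,2)+O(h))$. Insert (2.2) in $\sum_nM_\lambda^n\mathsf N(M_\lambda^n)^\top$. We have $\sum_ne^{-2\Gamma n}=(2\Gamma)^{-1}+O(1)$ and $\sum_ne^{(-2\Gamma+2i\phi)n}=O(1/h)$, which gives the last claim. ∎

**Lemma 2.2.** *For every integrator satisfying Assumption 1, some fixed $\lambda_0\in(0,1/2]$ is stable.*

*Proof.* Put $\tilde x=\sqrt\lambda\,x$ and $z=(\tilde x,v)$. By (2.1) and consistency,

$$
\begin{aligned}
\mathbb E|z^+|^2&\le|z|^2-2h^2v^2+(C\lambda h^2+C_\lambda h^3)|z|^2,\\
\mathbb E[\tilde x^+v^+]&\le\tilde xv+h\sqrt\lambda\,(v^2-\tilde x^2)+C_\lambda h^2|z|^2,
\end{aligned}
$$

with $C$ independent of $\lambda\le1$. Hence the form $|z|^2+h\lambda^{-1/2}\tilde xv$ decreases in mean by at least $(1-C\lambda-C'_\lambda h)h^2|z|^2$. Choose $\lambda_0$ small, and then $h_0$ small. The form is then comparable to $|z|^2$, and the claim follows by iteration. ∎

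Call a smooth potential *tame at scale $R$* if $K^{-1}\mathrm{Id}\preceq\nabla^2U\preceq K\,\mathrm{Id}$ and

$$U(x)=\tfrac12\sum_i\lambda_ix_i^2+W(x),\qquad \sup|\nabla W|\le CR,$$

where the $\lambda_i$ are bounded, stable, and take at most two values. Call two states $z,z'$ *$T$-separated* if $\|\delta_zQ^n-\delta_{z'}Q^n\|_{\rm TV}\ge3/4$ at $n=\lfloor T\rfloor$.

**Lemma 2.3.** *Let $U$ on $\mathbb R^d$ be tame at scale $R\ge\sqrt d$, and suppose that two states of norm at most $CR$ are $T$-separated. Then an invariant law exists. For every invariant law $\pi$, one of the two states, $z$, satisfies $W_2(\delta_z,\pi)\le CR/h^2$ and $\|\delta_zQ^n-\pi\|_{\rm TV}\ge3/8$ for all $n\le T$.*

*Proof.* One step has the form $Z_{k+1}=\mathsf M_kZ_k+e_k$. Here $\mathsf M_k$ is the block matrix of the quadratic part, and $|e_k|\le C(|\zeta|+R)$, with $\zeta$ the noise of that step. Later matrices are independent of $e_k$, so Minkowski's inequality gives

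$$\|Z_n\|_{L^2}\le Ce^{-ch^2n}|Z_0|+CR/h^2 .$$

The chain is Feller, so the Krylov–Bogoliubov theorem provides an invariant law. For any invariant $\pi$ and any $t>0$,

$$\int(|z|^2\wedge t)\,d\pi\le\int(\mathbb E_z|Z_n|^2\wedge t)\,d\pi.$$

Letting $n\to\infty$ and then $t\to\infty$ bounds the second moment of $\pi$ by $CR^2/h^4$. This gives the Wasserstein bound. The triangle inequality gives the total variation bound at time $\lfloor T\rfloor$, and the distance to $\pi$ is nonincreasing in $n$. ∎

## 3. Integrators without numerical damping: attracting cycles

**Proposition 3.1.** *Let the integrator be deterministic with $\eta=0$. For $h\le h_0$ and $R\ge C/h$, there is a potential on $\mathbb R^2$, tame at scale $R$, with two $e^{ch^2R^2}$-separated states of norm at most $CR$.*

*Proof.* Group the queries by the value of $c_j$ modulo $1$ at $\nu=0$. Since $\bar b=1$, some group $I$ has total weight $b_I=\sum_{j\in I}b_j\ne0$. Let $c_*$ be one of the values $c_j$ in this group. Fix $\delta\in(0,1/10]$ with $\operatorname{dist}(c_j-c_*,\mathbb Z)\ge10\delta$ for $j\notin I$.

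Let $\omega_*$ be a large constant, fixed below. Choose $\theta=h\omega_*+O(h^2)$ such that $2\pi/\theta$ is an integer, and set $\lambda=(\theta/h)^2$. Identify $\mathbb R^2$ with $\mathbb C$.

*A forced periodic orbit.* In step $k$, replace the gradient at query $j$ by

$$\lambda Y_j-F\,e^{i(k+c_j)\theta}\,\mathbf 1_{j\in I},\qquad F\in\mathbb C. \tag{3.1}$$

The noise-free step becomes $z_{k+1}=M_\lambda z_k+Fe^{ik\theta}(e_1,e_2)$, where $e_1=O(h^2)$ and $e_2=hb_I+O(h^2)$. It has the periodic solution $z_k=e^{ik\theta}(\hat x,\hat v)$, where

$$(\hat x,\hat v)=F(e^{i\theta}-M_\lambda)^{-1}(e_1,e_2).$$

By Lemma 2.1,

$$\det(e^{i\theta}-M_\lambda)=\big(\tfrac12h^2+O(h^3)\big)\big(2i\theta+O(h^2)\big).$$

Cramer's rule gives $\hat x=F\,(h^2b_I+O(h^3))/(i\theta h^2+O(h^4))$. Choose $F$ so that $\hat x=1$. Then

$$F=i\theta/b_I+O(h^2).$$

The position update gives $h\hat v=i\theta+O(h^2)$. The queries along the orbit are therefore $Y_{k,j}=e^{i(k+c_j)\theta}+O(h^2)$.

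*The potential.* Let $p_k=e^{i(k+c_*)\theta}$. Fix a smooth cutoff $\psi$ equal to $1$ on the unit disc and supported in the disc of radius $2$. Summing over one period, put

$$W(x)=-\sum_k\psi\Big(\frac{x-p_k}{\delta\theta}\Big)\langle Fp_k,\,x-p_k\rangle,\qquad U(x)=\frac\lambda2|x|^2+W(x).$$

The supports are disjoint. For small $h$, it follows that

$$\|\nabla^2W\|\le C_\psi|F|/(\delta\theta)\le2C_\psi/(\delta|b_I|).$$

This bound does not involve $\omega_*$. Choose $\omega_*$ so large that the bound is at most $\lambda/2$.

For $j\in I$, the query $Y_{k,j}$ is within $O(h^2)$ of $p_{k+c_j-c_*}$. For $j\notin I$, it is at distance at least $9\delta\theta$ from every center. Thus $\nabla U$ is given by (3.1) on the disc of radius $\delta\theta/2$ about each query of the orbit. Also $W=0$ on the disc of radius $1/2$ about the origin.

*Noise.* Replace $U$ by $R^2U(\cdot/R)$, which is tame at scale $R$. Start one chain at $Rz_0$ and the other at $0$. The deviation of each from its noise-free orbit equals the chain for $\lambda|x|^2/2$ started at $0$, until a stage of that chain has norm greater than $\delta\theta R/2$.

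By Lemma 2.1 these stages are centered Gaussian with uniformly bounded covariance. The probability of an exit within $n$ steps is therefore at most $Cne^{-ch^2R^2}$. Without an exit, $|X_n|>R/2$ for the first chain and $|X_n|<R/2$ for the second. Decreasing $c$ proves the claim. ∎

## 4. Integrators with numerical damping: two phases

In this section the integrator is deterministic and $\eta\ne0$. Fix $\omega_1>0$ with $|\eta|\omega_1^2\le1/10$, and set

$$s=-\operatorname{sign}\eta,\qquad \omega_2=2\omega_1+sh,\qquad u_\varepsilon(y)=\tfrac12(\omega_1^2y_1^2+\omega_2^2y_2^2)+\varepsilon w(y)$$

for $y\in\mathbb R^2$. Lemma 2.1 applies to both modes. We use its notation with a subscript $l\in\{1,2\}$, and put $\sigma_l^2=1/(\omega_l^2(1+\eta\omega_l^2))$.

Start the chains for $u_\varepsilon$ and $u_0$ at time $-n_0$, where $n_0=\lceil h^{-3}\rceil$. Use the same noise and the same initial state, drawn from the stationary law for $u_0$. Write $Y^\varepsilon_{k,j}$ for the stages.

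**Lemma 4.1 (Response of the wrong sign).** *There are $w\in C_c^\infty(\mathbb R^2)$, odd in $y_2$, and $a_0>0$, both independent of $h$, such that for $h\le h_0$ and $\varepsilon=h^2$,*

$$\mathbb E\,w(Y^\varepsilon_{k,j})\ge2a_0h\qquad(k\ge0,\ 1\le j\le q+1).$$

*The state at time $0$ has second moment at most $C$.*

*Proof.* *Linear response.* Regard $\varepsilon\nabla w$ as an external force on the Gaussian chain. By linearity,

$$(Y^\varepsilon_{k,j}-Y^0_{k,j})_l=-\varepsilon\sum_{n=0}^{k+n_0}\sum_{i\le q}G^l_{ji}(n)\,\partial_lw(Y^\varepsilon_{k-n,i}). \tag{4.1}$$

A unit added to the gradient at query $i$ changes the next state by $-(O(h^2),\,hb_i+O(h^3))$. It changes later stages of the same step by $O(h^2)$. Hence (2.2) gives

$$G^l_{ji}(n)=he^{-\Gamma_ln}\big(b_i\omega_l^{-1}\sin n\phi_l+O(h)\big),\qquad \sum_n|G^l_{ji}(n)|\le C/h. \tag{4.2}$$

For fixed $w\in C_c^\infty$, the stages of the two chains therefore differ by at most $C\varepsilon/h$. The same bound holds for the states, which gives the moment claim.

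Replacing $Y^\varepsilon$ by $Y^0$ on the right of (4.1) causes an error $O(\varepsilon^2/h^2)$. If $w$ is odd in $y_2$, then $\mathbb Ew(Y^0_{k,j})=0$. Taylor's formula now yields

$$\mathbb Ew(Y^\varepsilon_{k,j})=\varepsilon\chi(w)+O(\varepsilon^2/h^2), \tag{4.3}$$

where

$$\chi(w)=-\sum_{l,n,i}G^l_{ji}(n)\,\mathbb E\big[\partial_lw(Y^0_{k,j})\,\partial_lw(Y^0_{k-n,i})\big].$$

All estimates below are uniform in $k\ge0$ and $j$.

*The resonant term.* We first evaluate $\chi$ at $w_0(y)=y_1^2y_2$. The two Gaussian modes are independent. By Lemma 2.1, stages of mode $l$ that are $n$ steps apart have covariance

$$C_l=\sigma_l^2e^{-\Gamma_ln}(\cos n\phi_l+O(h)).$$

By Wick's formula, the expectations in $\chi(w_0)$ equal $4C_1C_2$ for $l=1$, and $\sigma_1^4+2C_1^2+O(h)$ for $l=2$. Using (4.2) and $\bar b=1$,

$$
\begin{aligned}
h\chi(w_0)={}&-h^2\sum_ne^{-(2\Gamma_1+\Gamma_2)n}\Big[\frac{4\sigma_1^2\sigma_2^2}{\omega_1}\sin n\phi_1\cos n\phi_1\cos n\phi_2+\frac{2\sigma_1^4}{\omega_2}\sin n\phi_2\cos^2n\phi_1\Big]\\
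&-h^2\sum_ne^{-\Gamma_2n}\frac{\sigma_1^4}{\omega_2}\sin n\phi_2+O(h).
\end{aligned}
$$

The sums may be extended to infinity because $n_0h^2\ge1/h$.

The products expand into sines with frequencies $\phi_2$, $\phi_2+2\phi_1$ and $\Delta=\phi_2-2\phi_1=sh^2+O(h^3)$. The first two frequencies are of order $h$. Their geometric sums are $O(1/h)$, so they contribute $O(h)$. The coefficient of $\sin n\Delta$ is $-1/4$ in the first product and $1/4$ in the second.

Put $a=\lim_{h\to0}(2\Gamma_1+\Gamma_2)/h^2>0$. Then $h^2\sum_ne^{-(2\Gamma_1+\Gamma_2)n}\sin n\Delta\to s/(1+a^2)$. Consequently

$$h\chi(w_0)\longrightarrow\chi_*:=\frac{s}{1+a^2}\cdot\frac{\sigma_1^2}{4\omega_1^3}\Big(\frac1{1+4\eta\omega_1^2}-\frac1{1+\eta\omega_1^2}\Big).$$

The last factor is the temperature difference between the modes. It has the sign of $-\eta$, so $\chi_*>0$.

*Truncation.* By (4.2) and Cauchy–Schwarz,

$$|h\chi(w)-h\chi(w_0)|\le C\|\nabla w-\nabla w_0\|\,(\|\nabla w\|+\|\nabla w_0\|),$$

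where $\|\cdot\|$ is the supremum of the $L^2$ norms under the laws of the Gaussian stages. These laws are centered, with covariances bounded uniformly in $h$. Let $w$ be $w_0$ times a smooth radial cutoff of sufficiently large fixed radius. Then $h\chi(w)\ge\chi_*/2$ for small $h$. With $\varepsilon=h^2$, the right side of (4.3) is at least $\chi_*h/2-Ch^2$. Take $a_0=\chi_*/5$. ∎

**Proposition 4.2.** *For $h\le h_0$ and $d\ge C/h^2$, there is a potential on $\mathbb R^d$, tame at scale $\sqrt d$, with two $e^{ch^2d}$-separated states of norm at most $C\sqrt d$.*

*Proof.* We may assume $d=2N$, adding one independent Gaussian coordinate otherwise. Write $x=(y^1,\dots,y^N)$ and $\bar w(x)=N^{-1}\sum_iw(y^i)$. Choose a smooth even function $\Phi$ with $0\le\Phi''\le2h/a_0$ and $\Phi'=h^2$ on $[a_0h,\infty)$. Define

$$U(x)=\sum_{i=1}^Nu_0(y^i)+N\Phi(\bar w(x)).$$

The Hessian of the last term has norm at most

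$$h^2\sup\|\nabla^2w\|+(2h/a_0)\sup|\nabla w|^2=O(h),$$

and its gradient has norm at most $C\sqrt d$. So $U$ is tame.

On the set $\{\bar w\ge a_0h\}$, the gradient of $U$ equals that of $\sum_iu_\varepsilon(y^i)$ with $\varepsilon=h^2$. Run $N$ independent copies of the process in Lemma 4.1. Start the $U$-chain from their joint state at time $0$, with the same noise. The two systems agree until some stage has $\bar w<a_0h$. By Hoeffding's inequality, this happens within $n$ steps with probability at most $(q+1)ne^{-c'h^2N}$. For $n=\lfloor e^{ch^2d}\rfloor$ and suitable constants, that probability is at most $1/32$.

Apply Markov's inequality to the conditional failure probability and to the squared norm of the initial state. This gives a deterministic state $z$, with $|z|\le C\sqrt d$, from which $\bar w(X_n)>0$ with probability at least $7/8$.

Reflecting the second coordinate of every particle preserves $U$ and changes the sign of $\bar w$. From the reflected state, $\bar w(X_n)<0$ with probability at least $7/8$. The two states are therefore separated. ∎

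## 5. Randomized integrators: parametric excitation

### 5.1. Nondegeneracy

In this subsection only, $h$ and $\gamma$ are unrelated. Let $E(t)=(1-e^{-\gamma t})/\gamma$. We consider three integrators.

* The *randomized midpoint method* sets $t=\alpha h$ and $Y=x+E(t)v-\gamma^{-1}(t-E(t))\nabla U(x)$. It returns $x^+=x+E(h)v-hE(h-t)\nabla U(Y)$ and $v^+=e^{-\gamma h}v-he^{-\gamma(h-t)}\nabla U(Y)$. To each expression it adds the corresponding Brownian integral of the force-free diffusion.
* The *stratified integrator* applies an Ornstein–Uhlenbeck step of length $h$ to obtain $v'$. It sets $Y=x+\alpha hv'$, $x^+=x+hv'-\frac{h^2}2\nabla U(Y)$ and $v^+=v'-h\nabla U(Y)$.
* *OABAO with a random step size* performs one OABAO step of length $t=(\frac12+\alpha)h$. Its only query is $Y=x+tv'/2$, where $v'$ is the velocity after the first Ornstein–Uhlenbeck half step.

**Lemma 5.1.** *These three integrators satisfy Assumptions 1 and 2.*

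*Proof.* Assumption 1 and analyticity can be read from the formulas. In each case $Y$ is the only active query, and the variances of earlier queries do not depend on the second seed. It suffices to show that the variance $r$ of $Y$ in the second step does depend on that seed, for some value of the first seed. Let $\mathsf D$ be the state covariance after the first step.

For the midpoint method, the one-step matrix is invertible for small parameters, so $(\mathsf D,\sigma)\neq0$. With $B(t)=1-\lambda(t-E(t))/\gamma$,

$$r=\mathsf D_{xx}B^2+2\mathsf D_{xv}BE+\mathsf D_{vv}E^2+2\gamma\sigma\int_0^tE(u)^2\,du.$$

This function of $t$ is entire. If $\mathsf D_{xx}>0$ or $\sigma>0$, it is unbounded as $t\to\infty$. Otherwise it equals $\mathsf D_{vv}E^2$ with $\mathsf D_{vv}>0$. In both cases it is nonconstant.

For the other two methods, $r-\mathsf D_{xx}$ equals, respectively,

$$2\alpha he^{-\nu}\mathsf D_{xv}+\alpha^2h^2\big(e^{-2\nu}\mathsf D_{vv}+\sigma(1-e^{-2\nu})\big)$$

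and

$$te^{-\gamma t/2}\mathsf D_{xv}+\tfrac{t^2}4\big(e^{-\gamma t}\mathsf D_{vv}+\sigma(1-e^{-\gamma t})\big).$$

These are constant only if $\sigma=\mathsf D_{vv}=0$. When $\sigma=0$, the velocity after the first step is proportional to $v'-h\lambda(x+\alpha hv')$ or to $v'-t\lambda(x+tv'/2)$. Neither vanishes for all seeds unless $x=v=0$. Since $\mathsf C\ne0$, we have $\mathsf D_{vv}>0$ for some first seed. ∎

### 5.2. Distinct queries have distinct variances

Return to $\gamma=h$, suppose that Assumption 2 holds, and fix $h_1\in(0,h_0]$. Let $\lambda_0$ be as in Lemma 2.2. For the chain on $\lambda_0x^2/2$ started at $0$, let $r_{k,j}$ be the variance of query $j$ in step $k\ge0$, given the seeds. Stability gives $\sup_{k,j}\mathbb Er_{k,j}<\infty$, uniformly for $h\in[h_1,h_0]$. Put $f_{k,j}=\sqrt{1+r_{k,j}}$.

**Lemma 5.2.** *There are $C,\vartheta>0$, depending on $h_1$, with the following property. For $h\in[h_1,h_0]$, every active query $(k,j)$ with $k\ge1$, every earlier query $(k',j')$, and $0<\ell\le1$,*

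$$\mathbb P(|f_{k,j}-f_{k',j'}|\le\ell)\le C\ell^\vartheta .$$

*Proof.* Condition on the seeds before step $k-1$, and let $\mathsf C$ be the covariance at the start of that step. The event implies

$$|r_{k,j}-r_{k',j'}|\le3\ell(1+r_{k,j})\le C\ell(1+\operatorname{tr}\mathsf C).$$

Variances are linear in $(\mathsf C,\sigma)$, and $r_{k',j'}$ is now a constant if $k'<k-1$. It therefore suffices to prove that $\mathbb P(|F-t|\le\epsilon)\le C\epsilon^\vartheta$ for every $t$ and every function $F$ in Assumption 2, normalized by $\operatorname{tr}\mathsf C+\sigma=1$.

These functions are nonconstant and analytic, and their parameters $(h,\mathsf C,\sigma)$ range over a compact set. At each seed value, some directional derivative of $F$ of order $n\ge1$ is nonzero. It stays bounded away from zero for nearby seeds and parameters. Finitely many such neighborhoods cover all seeds and parameters.

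In each neighborhood, integrate over lines in the chosen direction and use the sublevel estimate [7]: if $|F^{(n)}|\ge c$ on an interval, then $\{|F-t|\le\epsilon\}$ has length at most $C_n(\epsilon/c)^{1/n}$. This proves the claim. ∎

### 5.3. Random stiffness overcomes friction

Let $L\ge2$ and $p=(1-\lambda_0)/L$. In one dimension, suppose that the gradient at query $j$ is $H_jY_j$, where $H_j=\lambda_0+L\xi_j$. At active queries, let the *labels* $\xi_j$ be independent Bernoulli$(p)$ variables, independent of the seed, so that $\mathbb EH_j=1$. Labels at other queries may be arbitrary elements of $\{0,1\}$.

Identify $(x,v)$ with $z=x+iv$. The noise-free step has the form

$$z^+=z+h(\bar cv-iSx)+h^2Dz+e,\qquad |e|\le C_Lh^3|z|, \tag{5.1}$$

where $S=\sum_jb_jH_j$ and $D$ is the real matrix

$$D=-\operatorname{diag}\Big(\sum_ja_{q+1,j}H_j,\ \ g+\sum_jb_jc_jH_j\Big).$$

Only active labels appear in $S$ and $D$. In particular, $\mathbb E\|D\|\le C_0$ with $C_0$ independent of $L$.

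**Lemma 5.3.** *One can fix $L$ so that the following holds for small $h$. There are $\beta>0$, independent of $h$, and a function $V$ with $|V(z)-\log|z||\le1$ such that, for $z\ne0$ and any remainder $e$ as in (5.1),*

$$\mathbb Ee^{-\beta V(z^+)}\le e^{-\beta V(z)} .$$

*Proof.* Put $\rho=(\bar c+S)/2$, $\mu=(\bar c-S)/2$ and $u=\bar z/z$. Then $\mathbb E\rho=1$ and $\mathbb E\mu=0$. Since $\mathbb E\sum_jb_j^2\ge1/q$,

$$\mathbb E\rho^2\ge\tfrac14\mathbb E\operatorname{Var}(S\mid\alpha)=\tfrac14L^2p(1-p)\,\mathbb E\sum_jb_j^2\ge\frac L{16q}.$$

We have $\bar cv-iSx=i(\mu u-\rho)z$, so

$$\log\frac{z^+}z=ih(\mu u-\rho)+\frac{h^2}2(\mu u-\rho)^2+h^2\frac{Dz}z+O_L(h^3).$$

The real part gives

$$\mathbb E\log\frac{|z^+|}{|z|}\ge\frac{h^2}2\Big(\mathbb E\rho^2-2\mathbb E[\mu\rho]\operatorname{Re}u+\mathbb E[\mu^2]\operatorname{Re}u^2\Big)-C_0h^2-O_L(h^3).$$

The imaginary part gives, for $n=1,2$,

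$$\mathbb E\operatorname{Im}(u^+)^n-\operatorname{Im}u^n=2nh\operatorname{Re}u^n+O_L(h^2).$$

We can thus cancel the terms depending on $u$ by setting

$$V(z)=\log|z|+h\Big(\tfrac12\mathbb E[\mu\rho]\operatorname{Im}u-\tfrac18\mathbb E[\mu^2]\operatorname{Im}u^2\Big).$$

Take $L=32q(C_0+2)$. For small $h$, the increment $\Delta V=V(z^+)-V(z)$ satisfies $\mathbb E\Delta V\ge h^2$ and $|\Delta V|\le Ch$. Hence $\mathbb Ee^{-\beta\Delta V}\le1-\beta h^2+\beta^2C^2h^2\le1$ for small $\beta$. ∎

### 5.4. A potential that generates the labels

**Proposition 5.4.** *Under Assumptions 1 and 2, there are $d_1$ and $c_1>0$, depending on $h_1$, with the following property. For $h\in[h_1,h_0]$ and $d\ge d_1$, some potential on $\mathbb R^d$, tame at scale $\sqrt d$, has two $d^{c_1}$-separated states of norm at most $\sqrt d$.*

*Proof.* Put $N=d-1$, $R=N^{1/10}$ and $\ell=1/R$. Write positions as $(y,s)\in\mathbb R^N\times\mathbb R$. Constants in probability estimates may depend on $h_1$.

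*The potential.* Choose a smooth even function $W$ that vanishes on $[-R,R]$ and satisfies

$$-\lambda_0/4\le W''\le L,\qquad |W'|\le CR^2,\qquad |W|\le CR^4,$$

$$|W'(s)-Ls|\le2LR\quad\text{for }|s|\le R^2. \tag{5.2}$$

To construct it, let $W''$ take values in $[0,L]$ on $[R,2R^2]$ and equal $L$ on $[2R,R^2]$. Then let $W''$ be nonpositive on a further interval of length $O(R^2)$, until $W'$ returns to zero.

Let $\psi$ be smooth, take values in $[0,1]$, be supported in $(0,1)$, and equal $1$ on $[\ell,1-\ell]$, with $|\psi'|\le C/\ell$ and $|\psi''|\le C/\ell^2$. Draw independent Bernoulli$(p)$ variables $(\xi_i)_{i\in\mathbb Z}$ and an independent uniform $\Theta\in[0,1]$. Define

$$\Xi(t)=\sum_i\xi_i\,\psi(t/\ell-\Theta-i),\qquad f(y)=\sqrt{1+|y|^2/N},$$

$$U(y,s)=\frac{\lambda_0}2(|y|^2+s^2)+\Xi(f(y))\,W(s).$$

Thus the line is divided into cells of length $\ell$, each with its own label.

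We have $|\nabla f|\le N^{-1/2}$, $\|\nabla^2f\|\le N^{-1}$, $|\Xi'|\le CR^2$ and $|\Xi''|\le CR^4$. The $yy$ block of the Hessian of $\Xi(f)W$ is $O(R^8/N)$, and the $ys$ block is $O(R^4/\sqrt N)$. Both tend to zero. The $ss$ entry lies in $[-\lambda_0/4,L]$, and the gradient is $O(R^2)$. So every realization of $U$ is tame for large $d$.

*An auxiliary process.* Start from $y=0$, $s=R^2$ and zero velocity. In the auxiliary process, the $y$ coordinates follow the Gaussian chain with curvature $\lambda_0$. At query $(k,j)$, the last coordinate uses the gradient $\lambda_0s+\xi W'(s)$, where $\xi$ is the label of the cell containing $f_{k,j}$. We make two modifications:

* If $k\ge1$ and an active query falls in a previously visited cell, it receives a new independent label.
* If the noise vector of the last coordinate has norm greater than $R$, it is replaced by zero.

The visited cells are determined by the seeds and $\Theta$, which are independent of the cell labels. Hence, in each step $k\ge1$, the active labels are independent Bernoulli$(p)$ variables, independent of the past and of the current seed.

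*Comparison with the true chain.* Exclude the following events during the first $n$ steps.

1. A label is replaced. By Lemma 5.2, this has probability at most $Cn^2\ell^\vartheta$.
2. A noise vector is replaced. This has probability at most $Cn/R^2$.
3. Some $f_{k,j}$ lies within $2\ell^2$ of a cell boundary. Since $\Theta$ is uniform, this has probability at most $4qn\ell$.
4. At some query, the value of $f$ on the Gaussian coordinates differs from $f_{k,j}$ by more than $\ell^2$. Given the seeds, these coordinates are independent $\mathcal N(0,r_{k,j})$ variables. The mean absolute difference is thus at most $\mathbb Er_{k,j}/\sqrt N$, and the probability is at most $Cn\ell^3$.

Outside these events, $\Xi(f)$ equals the auxiliary label and $\Xi'(f)=0$ at every query. By induction over the queries, the true chain equals the auxiliary process.

*The oscillation persists.* Let $z_k$ be the position and velocity of the last coordinate in the auxiliary process. If $|z_k|\ge R/h^3$, then $|z_{k+1}-z_k|\le Ch|z_k|\le|z_k|/2$. In particular, $|z_1|\ge R^2/2$ for large $d$.

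If $R/h^3\le|z_k|\le R^2/2$, all its queries lie in $[-R^2,R^2]$. The noise and the error in (5.2) then contribute $O(R)=O(h^3|z_k|)$. So the step has the form (5.1), and Lemma 5.3 applies for $k\ge1$. If $|z_k|>R^2/2$, we have directly $e^{-\beta V(z_{k+1})}\le CR^{-2\beta}$.

Let $T$ be the first $k$ with $|z_k|<R/h^3$. The two cases give

$$\mathbb Ee^{-\beta V(z_{n\wedge T})}\le CnR^{-2\beta},\qquad\text{and hence}\qquad \mathbb P(T\le n)\le CnR^{-\beta}.$$

*The second state.* Start another chain at the origin. Since $W=0$ on $[-R,R]$, it equals the Gaussian chain until the last coordinate of a query leaves this interval. By stability and Chebyshev's inequality, outside an event of probability $Cn/R^2$, no such exit occurs and $|z_n|\le R$.

Take $n=\lfloor d^{c_1}\rfloor$ with $c_1$ small. All the exceptional probabilities then tend to zero as $d\to\infty$, uniformly in $h\in[h_1,h_0]$. Averaged over $((\xi_i),\Theta)$, the two chains give the event $\{|z_n|\le R\}$ probabilities that differ by at least $3/4$. The same is therefore true for some realization of $U$. ∎

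## 6. Proofs of the main results

*Proof of Theorem 1.2.* We return to general $h,\gamma$. Let $K$ and $\nu_0=h_0^2\le1$ be the constants of the relevant construction in Sections 3–5. Throughout, $\kappa$ is large.

*Step 1: a criterion for (Q).* Suppose that for some $\lambda\in[1,\kappa]$, surely,

$$\|P_n\|\ge(1-C/\kappa)^n\qquad\text{for all }n. \tag{6.1}$$

Take $C_\star\ge4C$ and $n=\lfloor(\kappa/C_\star)\log R\rfloor$, so that $\|P_n\|\ge R^{-1/2}$. For one of the states $z=(R,0)$ and $z=(0,R)$, placed in the first coordinate, $|P_nz|\ge\sqrt{R/2}$ with probability at least $1/2$.

Given the seeds, $Z_n-P_nz$ is symmetric. Hence $|Z_n|\ge\sqrt{R/2}$ with probability at least $1/4$. For large $R$, this event has $\pi$-measure at most $1/8$. This proves (Q).

*Step 2: the step size of a deterministic integrator.* If some $M_\lambda$ with $\lambda\in[1,\kappa]$ has spectral radius at least one, (6.1) holds. Otherwise $\operatorname{tr}M_\lambda$ and $\det M_\lambda$ are polynomials in $\lambda$ of degree at most $2q$, bounded in absolute value by $2$ on $[\kappa/2,\kappa]$. By equivalence of norms on such polynomials, their derivatives are $O(1/\kappa)$ on $[0,\kappa]$.

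If $\nu>\nu_0$, the characteristic polynomial of $M_1$ differs from $(t-1)(t-1+\nu g)$ by $O(1/\kappa)$ in each coefficient, and $c_0\nu_0\le\nu g\le2$. It therefore has a root within $O(1/\kappa)$ of $1$, and (6.1) holds.

If $\nu\le\nu_0$, then, after decreasing $\nu_0$ if necessary,

$$\partial_\lambda\det(\mathrm{Id}-M_\lambda)\big|_{\lambda=0}=h^2(\bar c\bar b+\nu g\bar a)\ge h^2/2.$$

Hence $h^2=O(1/\kappa)$. We may thus assume $h\le A/\sqrt\kappa$ for both kinds of integrator.

*Step 3: friction too small or too large.* Put $\nu'=\min(\nu,1)$, $\epsilon=h^2/\nu'$ and $C_1=\max(K,A^2/\nu_0)$. Let $C_2\ge\max(1,KA^2)$ be a large constant. On the mode $\lambda=1$, in the variables $(x,p)$ with $p=hv$, the noise-free step is

$$\begin{pmatrix}1&\bar c\\0&1-\nu g\end{pmatrix}+O(h^2).$$

If $\nu\le C_2/\kappa$, its determinant is at least $1-C/\kappa$, which gives (6.1).

Suppose next that $\nu>C_2/\kappa$ and $\epsilon\le C_1/\kappa$. For some constant $B$,

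$$|x^+-x|\le B|p|+Bh^2|x|,\qquad |p^+|\le(1-c_0\nu')|p|+Bh^2(|x|+|p|).$$

Let $B'=4B/c_0$. For large $\kappa$ we have $B'\epsilon\le1$. On the cone $|p|\le B'\epsilon|x|$, it follows that

$$|x^+|\ge\big(1-B(B'+1)\epsilon\big)|x|,\qquad |p^+|\le(1-c_0\nu'/2)B'\epsilon|x|.$$

Since $\epsilon/\nu'\le C_1/C_2$, the cone is invariant when $C_2$ is large. Starting from $(1,0)$ gives (6.1) again.

*Step 4: the remaining tunings.* We are left with $\nu>C_2/\kappa$ and $\epsilon>C_1/\kappa$. Then $\nu'<A^2/C_1\le\nu_0$. So $1/\kappa\le\nu<\nu_0$, and

$$K\le\Lambda=\frac\gamma h=\frac\nu{h^2}\le\frac\kappa K.$$

Normalize as in Section 2. The normalized step size is $\sqrt\nu\in[\kappa^{-1/2},h_0]$. Apply Proposition 3.1 with $R=\sqrt d$, Proposition 4.2, or Proposition 5.4 with $h_1=\kappa^{-1/2}$, according to the type of integrator. In the first case we may stay in dimension two or add $d-2$ independent Gaussian coordinates with the same curvature $\lambda$.

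In the original coordinates, the Hessian eigenvalues lie in $[\Lambda/K,K\Lambda]\subset[1,\kappa]$. Undoing the normalization preserves total variation distances. It does not increase Euclidean distances, because $\Lambda\ge1$. Lemma 2.3 now gives (M). ∎

*Proof of Corollary 1.3.* Suppose that the tuning in some dimension satisfies (Q). Then there are states with $t_{\rm mix}(z)\ge(\kappa/C_\star)\log R$ and $W_2(\delta_z,\pi)\le R+O(1)$. Letting $R\to\infty$ in (1.4) gives $\tau\ge\kappa/C_\star$.

Otherwise every tuning satisfies (M). For all $d\ge d_\kappa$, (1.3) and (1.4) then give

$$T_d\le\tau\log(d+C_\star\kappa\sqrt d)+\tau',$$

which fails for large $d$. When $\eta=0$, the same argument applies to the single tuning in dimension two, using the two-dimensional potentials in (M). ∎

## 7. Consequences, scope and open problems

For the integrators considered here, the three remedies in Question 1.1 all fail at the same curvature. Reducing the step size moves the metastable targets to the larger curvature $\gamma/h$. They leave the class only when $\gamma/h$ is of order $\kappa$, and by then a Gaussian mode needs order $\kappa$ steps. The metastable targets have condition number at most $K^2$, so the argument uses the requirement that one tuning serve the whole class.

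We have proved the two-dimensional conjecture of [3] only for deterministic integrators with $\eta=0$. In the other cases our targets have growing dimension, and bounds of the form $o(\kappa)\operatorname{poly}(d)$ are not excluded. For randomized integrators, we do not quantify how $c_\kappa$ and $d_\kappa$ depend on $\kappa$.

Several methods fall outside our assumptions:

* the randomized Runge–Kutta–Nyström methods of [5] with unbounded weights;
* randomized schemes with discrete seeds, or whose active queries repeat earlier ones;
* schemes with an independent seed in each coordinate;
* Metropolis-adjusted and other nonlinear updates;
* the samplers of [12, 17], whose position noise is larger than (1.2) allows.

The third and fifth families are the natural next cases. Coordinatewise seeds average out of the statistic used in Section 5, and suitable position noise removes the temperature difference used in Section 4. We do not know whether either admits a bound (1.4) with $\tau=o(\kappa)$.

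## References

[1] J. M. Altschuler, S. Chewi and M. S. Zhang. Shifted composition IV: toward ballistic acceleration for log-concave sampling. *STOC*, 2026. arXiv:2506.23062.

[2] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[3] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.

[4] N. Bou-Rabee. Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781, 2026.

[5] N. Bou-Rabee and T. S. Kleppe. Randomized Runge–Kutta–Nyström methods for unadjusted Hamiltonian and kinetic Langevin Monte Carlo. *Math. Comp.* 94, 2025.

[6] N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. *Ann. Appl. Probab.* 35, 2025.

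[7] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.

[8] F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

[9] F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

[10] B. Goujaud, A. B. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.

[11] B. J. Leimkuhler, D. Paulin and P. A. Whalley. Contraction and convergence rates for discretized kinetic Langevin dynamics. *SIAM J. Numer. Anal.* 62, 2024.

[12] R. Li, H. Zha and M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. *ICML*, 2022.

[13] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

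[14] Y.-A. Ma, N. S. Chatterji, X. Cheng, N. Flammarion, P. L. Bartlett and M. I. Jordan. Is there an analog of Nesterov acceleration for gradient-based MCMC? *Bernoulli* 27, 2021.

[15] L. Pastur and A. Figotin. *Spectra of Random and Almost-Periodic Operators.* Springer, 1992.

[16] J. M. Sanz-Serna and K. C. Zygalakis. Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. *J. Mach. Learn. Res.* 22, 2021.

[17] A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575, 2026.

[18] R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
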